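# Comparing conjugate Bayes and classical estimators in Hilbert spaces: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bosq and Ruiz-Medina (2014) studied the asymptotic equivalence, in normalized quadratic risk, of componentwise conjugate Bayes estimators and classical estimators of infinite-dimensional parameters. We derive their theorems on the $l^2$ valued Poisson process and on the mean of a Hilbert valued Gaussian variable from one pathwise inequality. It requires only bounded prior weights and square summable prior offsets, which their hypotheses imply. The Bayes estimator's risk is never computed, and no limit is interchanged with a series. The same inequality gives their theorem on the covariance operator when the prior shape parameters are bounded. For unbounded shapes that theorem is false as stated. We give a counterexample and a necessary and sufficient condition for its conclusion.

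**AMS 2000 subject classifications:** Primary 62F12, 62F15; secondary 62M20.

**Keywords and phrases:** Asymptotic equivalence, conjugate prior, covariance operator, Hilbert valued Gaussian variable, Poisson process.

## 1. Introduction

Parameters with infinitely many coordinates arise throughout inference for functional data (see, for example, [2, 3]). In regular finite-dimensional models, Bayes and maximum likelihood estimators agree to first order, but this can fail in infinite dimension (see [7]). Bosq and Ruiz-Medina [4] give conditions under which the two normalized quadratic risks have the same limit. Their main result is stated model by model: for a Poisson intensity vector (Theorem 1), a Gaussian mean (Theorems 2 and 3), and a Gaussian covariance operator (Theorem 4). In each infinite-dimensional model, they compute the bias and variance of every Bayes coordinate, apply dominated convergence to the variance series, and estimate the bias series separately. Blanke and Bosq [1] use the same decomposition for scalar processes. We know of no shorter proof than that of [4].

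Here the two estimators are compared with each other instead. Under the hypotheses of Theorems 1–3 of [4], their distance is of order $1/t$, where $t$ is the sample size or observation time. The classical error is of order $1/\sqrt t$, so the triangle inequality finishes the proof. This gives those three theorems in full, under slightly weaker assumptions, and Theorem 4 for bounded prior shape parameters. Theorem 4 cannot be proved as printed, since it has a counterexample. We determine exactly when its conclusion holds.

The ingredients are classical. The affine form of conjugate posterior means is the subject of Diaconis and Ylvisaker [5]. Subtracting the classical estimator from such a mean is the textbook way to obtain its limit law in the binomial model (see [8], Section 6.8). Comparing risks through the triangle inequality is also standard; see [6] for a recent use in Poisson empirical Bayes problems. Our observation is that this scalar argument works directly in the Hilbert norm, where it replaces the separate risk calculations of [4].

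Section 2 contains the comparison lemma. Sections 3 and 4 apply it to the Poisson process and to the Gaussian mean. Section 5 treats the covariance operator, and Section 6 compares the two methods.

## 2. Comparison of estimators in Hilbert spaces

An orthonormal basis identifies a real separable Hilbert space with $l^2$, or with a finite-dimensional subspace of it. Expectations are taken under the true parameter $\theta$, and $\|U\|_{L^2}=(E\|U\|^2)^{1/2}$. The index $t>0$ tends to infinity through the reals or the integers. As in [4], two estimators are *asymptotically equivalent* if their quadratic risks, multiplied by $t$, have the same finite limit.

Every Bayes estimator below is obtained from a classical estimator $\hat\theta_t$ by

$$
\tilde\theta_{t,j}=\frac{a_j+t\,\hat\theta_{t,j}}{b_j+t},\qquad j\ge1. \tag{1}
$$

We call the constants $a_j$ the prior offsets and the constants $b_j$ the prior weights.

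**Lemma 1.** *Let $\theta\in l^2$, $a=(a_j)\in l^2$ and $0\le b_j\le b<\infty$. If the $l^2$ valued estimators $\hat\theta_t$ satisfy $tE\|\hat\theta_t-\theta\|^2\to V<\infty$, then the estimators (1) are $l^2$ valued and $tE\|\tilde\theta_t-\theta\|^2\to V$.*

**Proof.** By (1), $\tilde\theta_{t,j}-\hat\theta_{t,j}=(a_j-b_j\hat\theta_{t,j})/(b_j+t)$. Hence

$$
\|\tilde\theta_t-\hat\theta_t\|\le\frac{\|a\|+b\|\hat\theta_t\|}{t}, \tag{2}
$$

and in particular $\tilde\theta_t\in l^2$. The triangle inequality in $L^2$ gives

$$
\left|\sqrt t\,\|\tilde\theta_t-\theta\|_{L^2}-\sqrt t\,\|\hat\theta_t-\theta\|_{L^2}\right|
\le\frac{\|a\|+b\|\hat\theta_t\|_{L^2}}{\sqrt t}.
$$

The right side tends to zero, because $\|\hat\theta_t\|_{L^2}\to\|\theta\|$. ∎

It remains to read off $a_j$, $b_j$ and $V$ in each model.

## 3. Estimation and prediction for the $l^2$ valued Poisson process

Let $M_t=(N_{t,j})_{j\ge1}$ consist of independent homogeneous Poisson processes with intensities $\lambda_j>0$, where $\sum_j\lambda_j<\infty$. Write $\lambda=(\lambda_j)$. We observe $M_T$ and wish to estimate $\lambda$ and, for a fixed $h>0$, to approximate $E(M_{T+h}\mid M_T)=M_T+h\lambda$.

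### 3.1. Classical and Bayesian procedures

The classical estimator is $\hat\lambda_T=M_T/T$. Since $N_{T,j}$ has mean and variance $\lambda_jT$,

$$
TE\|\hat\lambda_T-\lambda\|^2=\sum_j\lambda_j. \tag{3}
$$

Give $\lambda_j$ a Gamma prior with shape $a_j>0$ and rate $b_j>0$. The posterior has shape $a_j+N_{T,j}$ and rate $b_j+T$, so its mean is

$$
\tilde\lambda_{T,j}=\frac{a_j+T\hat\lambda_{T,j}}{b_j+T}. \tag{4}
$$

The classical and Bayesian predictors are $f(M_T)=M_T+h\hat\lambda_T$ and $f_0(M_T)=M_T+h\tilde\lambda_T$.

### 3.2. Asymptotic equivalence

**Assumption A0′.** $\sum_ja_j^2<\infty$ and $\sup_jb_j<\infty$.

This follows from Assumption A0 of [4], which requires $\sum_ja_j<\infty$ and the same bound on $b_j$.

**Theorem 1** ([4], Theorem 1). *Under Assumption A0′,*

$$
\lim_{T\to\infty}TE\|\tilde\lambda_T-\lambda\|^2=\lim_{T\to\infty}TE\|\hat\lambda_T-\lambda\|^2=\sum_j\lambda_j,
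$$

*and*

$$
\lim_{T\to\infty}TE\|f_0(M_T)-M_T-h\lambda\|^2=\lim_{T\to\infty}TE\|f(M_T)-M_T-h\lambda\|^2=h^2\sum_j\lambda_j.
$$

**Proof.** By (3) and (4), Lemma 1 applies and gives the first assertion. The second follows because the prediction errors are $h(\tilde\lambda_T-\lambda)$ and $h(\hat\lambda_T-\lambda)$. ∎

## 4. Estimation of the mean of a Hilbert valued Gaussian variable

Let $X_1,\dots,X_n$ be independent $\mathcal N(\theta,C)$ variables in a real separable Hilbert space $H$. Let $(e_j)$ be an orthonormal basis with $Ce_j=\lambda_je_j$ and $\sum_j\lambda_j<\infty$. Coordinates refer to this basis. Those of the sample mean $\bar X_n$ have means $\theta_j$ and variances $\lambda_j/n$, so

$$
nE\|\bar X_n-\theta\|_H^2=\sum_j\lambda_j. \tag{5}
$$

Under independent priors $\theta_j\sim\mathcal N(0,\gamma_j)$, with $\gamma_j>0$, the posterior means are

$$
\tilde\theta_{n,j}=\frac{n\bar X_{n,j}}{\lambda_j/\gamma_j+n}. \tag{6}
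$$

**Assumption A1′.** $\sup_j\lambda_j/\gamma_j<\infty$.

Assumption A1 of [4] also requires $\inf_j\lambda_j/\gamma_j>0$. For $H=\mathbb R$, Assumption A1′ is automatic, so the next statement includes the real valued case.

**Theorem 2** ([4], Theorems 2 and 3). *Under Assumption A1′, for every $\theta\in H$,*

$$
\lim_{n\to\infty}nE\|\tilde\theta_n-\theta\|_H^2=\lim_{n\to\infty}nE\|\bar X_n-\theta\|_H^2=\sum_j\lambda_j.
$$

**Proof.** By (5) and (6), Lemma 1 applies with $a=0$ and $b_j=\lambda_j/\gamma_j$. ∎

## 5. Estimation of the covariance operator

Now let $\theta=0$. The basis $(e_j)$ is known, and the summable eigenvalues $\lambda_j>0$ are unknown. Put $X_{ij}=\langle X_i,e_j\rangle_H$. The classical estimator $\hat\lambda_{n,j}=n^{-1}\sum_{i=1}^nX_{ij}^2$ has mean $\lambda_j$ and variance $2\lambda_j^2/n$.

Give $\tau_j=1/(2\lambda_j)$ a Gamma prior with shape $g_j>2$ and rate $\beta_j>0$. The posterior has shape $g_j+n/2$ and rate $\beta_j+n\hat\lambda_{n,j}$. The posterior mean of $\lambda_j$ is therefore

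$$
\tilde\lambda_{n,j}=\frac{\beta_j+n\hat\lambda_{n,j}}{b_j+n},\qquad b_j=2g_j-2>2. \tag{7}
$$

Let $C_n$ and $\tilde C_n$ be the operators diagonal in $(e_j)$ with entries $\hat\lambda_{n,j}$ and $\tilde\lambda_{n,j}$. For such operators, the Hilbert–Schmidt norm $\|\cdot\|_{\mathcal S}$ is the $l^2$ norm of the diagonal, possibly infinite. Thus

$$
nE\|C_n-C\|_{\mathcal S}^2=2\sum_j\lambda_j^2<\infty. \tag{8}
$$

Theorem 4 of [4] asserts that

$$
\lim_{n\to\infty}nE\|\tilde C_n-C\|_{\mathcal S}^2=2\sum_j\lambda_j^2 \tag{9}
$$

under the following condition alone.

**Assumption A3.** $\beta_j\le(b_j+1)\lambda_j$ for every $j$.

### 5.1. Bounded shape parameters

**Theorem 3.** *If Assumption A3 holds and $\sup_jg_j<\infty$, then (9) holds.*

**Proof.** The $b_j$ are bounded, so A3 gives $(\beta_j)\in l^2$. By (7) and (8), Lemma 1 applies with $a_j=\beta_j$. ∎

### 5.2. Unbounded shape parameters

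Set $d_j=\beta_j-b_j\lambda_j$. The proof in [4] infers $\sum_jd_j^2\le\sum_j\lambda_j^2$ from A3. However, A3 says only that $d_j\le\lambda_j$, and $d_j$ may be large and negative. The conclusion itself can then fail.

**Example 1.** Take $\lambda_j=\beta_j=2^{-j}$ and $g_j=1+8^j/2$, so that $b_j=8^j$. Then $g_j>2$ and A3 holds. At sample size $n=8^j$, formula (7) gives

$$
E\tilde\lambda_{n,j}=\frac{1+n}{2n}\,\lambda_j\le\frac34\lambda_j.
$$

The squared bias of this one coordinate yields

$$
nE\|\tilde C_n-C\|_{\mathcal S}^2\ge\frac{n\lambda_j^2}{16}=\frac{2^j}{16}\longrightarrow\infty .
$$

Hence (9) is false.

The next result identifies all the priors for which (9) holds. Only here do we use the bias–variance decomposition of [4].

**Proposition 1.** *For arbitrary $g_j>2$ and $\beta_j>0$, the limit (9) holds if and only if*

$$
D_n:=\sum_j\frac{n\,d_j^2}{(b_j+n)^2}\longrightarrow0.
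$$

*In particular, it holds in each of the following cases:*

*(i) $\sum_jd_j^2<\infty$;*

*(ii) Assumption A3 holds and $\sum_jg_j\lambda_j^2<\infty$.*

**Proof.** By (7), $\tilde\lambda_{n,j}$ has bias $d_j/(b_j+n)$ and variance $2n\lambda_j^2/(b_j+n)^2$. Therefore

$$
nE\|\tilde C_n-C\|_{\mathcal S}^2=2\sum_j\lambda_j^2\left(\frac{n}{b_j+n}\right)^2+D_n.
$$

By monotone convergence, the first term increases to $2\sum_j\lambda_j^2$. This proves the equivalence.

In case (i), $D_n\le n^{-1}\sum_jd_j^2\to0$. In case (ii), $-b_j\lambda_j<d_j\le\lambda_j$, so $d_j^2\le b_j^2\lambda_j^2$. Since $nb_j\le(b_j+n)^2$, the $j$th term of $D_n$ is at most $b_j\lambda_j^2\le2g_j\lambda_j^2$. Each term tends to zero, so $D_n\to0$ by dominated convergence. ∎

**Remark 1.** Case (i) is the condition that the argument in [4] actually uses. Case (ii) covers, under A3, the linearly growing shapes proposed in Remark 2 of [4] whenever $(\lambda_j)$ is nonincreasing. Indeed, $j\lambda_j\le\sum_k\lambda_k$ in that case, so $\sum_jj\lambda_j^2<\infty$.

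## 6. Final comments

In Theorems 1–3 above, inequality (2) replaces three computations of the Bayes estimator's risk, three applications of dominated convergence and three estimates of a bias series. Lemma 1 uses no unbiasedness, independence or distributional assumption. The models serve only to supply the form (1) and the classical risk.

Under the assumptions of Lemma 1, inequality (2) also gives $E\|\tilde\theta_t-\hat\theta_t\|^2=O(t^{-2})$. Thus the estimators themselves are close, and not merely their risks. By Slutsky's lemma, $\sqrt t(\tilde\theta_t-\theta)$ has the same limit law as $\sqrt t(\hat\theta_t-\theta)$ whenever the latter has one.

Exact risk formulas remain useful for finer questions. For the difference of the normalized risks, our argument gives the rate $O(t^{-1/2})$, whereas those formulas give $O(t^{-1})$ in the setting of Theorems 1–3. The equivalence theorems of [4] assert no rate. The finite-sample comparisons in that paper are a separate matter and are not treated here.
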